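\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Scheduling with a one-bit oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ jobs of hidden lengths on one machine, and minimize the sum of completion times. In the model of Dufoss\'e, D\"urr, Nadal, Trystram and V\'asquez, a job has length $p$ or $p+x$, and a test of unit duration tells whether a given job is long. One time unit therefore buys one bit. We ask what the best use of this bit is, and allow any yes/no question about the instance at the same price, computation being free.

For arbitrary non-negative lengths we determine the optimal cost of every instance up to an additive $O(n^{3/2}\log n)$. An explicit recursion bounds the expected cost of every randomized algorithm from below when the jobs are labeled at random, and a single deterministic algorithm attains this bound up to the additive term. For two lengths this gives the exact asymptotic competitive ratio, in terms of a differential equation. For arbitrary lengths at least $p$, the asymptotic ratio is $\sqrt{(\log_2e-1)/p}+O(\log(1/p))$ as $p\to0$, whereas tests of single jobs cannot do better than $1+1/p$. The order $1/\sqrt p$ is reached by a simple algorithm which only asks whether a group contains a job longer than a threshold.
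\end{abstract}

\section{Introduction}

A scheduler who does not know the job lengths can spend time to learn about them, but all unfinished jobs wait meanwhile. Dufoss\'e et al.~\cite{DDNTV} isolated this trade-off in a small model. Jobs are short or long, of length $p$ or $p+x$. An oracle reveals the length of one job in one time unit, and the total completion time is compared with that of a clairvoyant schedule. They computed the asymptotic ratio of non-adaptive algorithms which test a first group of jobs and run the others untested. For $x<2+1/p$ it is $\sqrt{1+x/p}$ and is reached without any test. It tends to $1+1/p$ as $x$ grows.

With two lengths, every answer of the oracle is a single bit. Two different restrictions thus contribute to the ratio: information arrives at one bit per time unit, and each bit concerns one job. How much of the ratio is due to the first restriction alone? We answer this by finding the best way to use an oracle which accepts any yes/no question.

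Tests of single jobs are by now well studied. Levi, Magnanti and Shaposhnik~\cite{LMS} treat a stochastic model. Adversarial models in which a test may shorten the job, or is obligatory, appear in~\cite{DEMM,DEL}. The closest recent work is by Rozho\v n~\cite{Roz}. For optional tests and lengths in a fixed bounded interval, he gives a randomized algorithm which is optimal up to $o(n^2)$ on every instance, even against competitors who know the multiset of lengths. We use his notion of optimality. One-bit predictions about single jobs, with and without a price, have been analyzed for queues~\cite{Mit,SM}. Advice complexity~\cite{BFKLM} allows arbitrary bits about the instance, but counts them separately from the objective. Here the bits are part of the objective, and their price falls as the schedule proceeds. We know of no earlier study of this model.

Several of our tools are standard. Recursions with a soft minimum arise in control with relative entropy costs~\cite{Tod}, and the corresponding choice rule in rational inattention~\cite{MM}. A random choice can be communicated as an index into a shared random list~\cite{HJMR}, and shared randomness can be reduced to a few seeds~\cite{New}. Our lower bound is akin to the fact that seeing past source symbols does not help in the lossy coding of a memoryless source~\cite{WM}. The repeated halving of groups comes from group testing~\cite{DH}.

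\section{Our Contribution}

Consider eight jobs, of which exactly one is so long that it must be executed last. A question delays every unfinished job by one unit. Testing the jobs one by one adds $8+7+\dots+2=35$ to the cost in the worst case. Asking for the three bits of the name of the long job adds $24$. It is better still to ask which half contains the long job, to execute the other half, and to repeat. This adds only $8+4+2=14$. The same three bits are bought, but each only when it is needed.

We find the optimal form of this idea. Logarithms are in base 2. For job lengths $y_1,\dots,y_n\ge0$, set $V(\emptyset)=0$, and for a set $S$ of $s\ge1$ jobs set
\begin{equation}\label{eq:V}
V(S)=-s\log\Big(\frac1s\sum_{j\in S}2^{-y_j-V(S\setminus j)/s}\Big).
\end{equation}
We write $V(y)$ for $V(\{1,\dots,n\})$ and call it the \emph{value} of the instance. Theorem~\ref{thm:value} states that no algorithm has expected cost below $V(y)$ when the jobs are labeled at random, and that one deterministic algorithm has cost at most $V(y)+O(n^{3/2}\log n)$ on every instance. The error term does not depend on the lengths. This algorithm is not claimed to be computationally efficient.

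The remaining results concern competitive ratios as $n\to\infty$.
\begin{itemize}
\item For lengths $p$ and $p+x$ we determine the ratio exactly (Theorem~\ref{thm:two}). Questions strictly help for all $p,x>0$. Fixing the positions of the questions in advance can lose a factor of order $1/\sqrt p$ for small $p$ (Theorem~\ref{thm:gain}).
\item For arbitrary lengths at least $p$, the ratio is
\[
\sqrt{\frac{\log e-1}{p}}+O\Big(\log\frac1p\Big)\quad(p\to0),
\qquad
1+\frac{\log p-\log\log p+O(1)}{2p}\quad(p\to\infty),
\]
see Theorems~\ref{thm:small} and~\ref{thm:large}. With tests of single jobs it is at least $1+1/p$, even if the algorithm is randomized and a test returns the exact length (Lemma~\ref{lem:local}).
\item If a question may only ask whether one of at most $k$ given jobs exceeds a threshold, the ratio for lengths at least $p$, with $p\le1$, is $\Theta(1/\sqrt p+1/(kp))$. It is reached by a simple deterministic algorithm (Theorem~\ref{thm:pool}).
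\end{itemize}
So when the oracle is slow compared with the shortest jobs, its speed accounts for only about the square root of the worst-case ratio of single-job tests.

\section{Problem settings}

An instance is a vector $y\in\mathbb R_{\ge0}^n$, where $n\ge2$ is known. The algorithm has two kinds of action. It can execute a job without interruption, and thereby learn its length. Or it can ask a \emph{question}, which is any map from instances to $\{0,1\}$. This occupies the machine for one time unit and returns the value of the map at $y$. The cost is the sum of completion times. The optimum $\OPT(y)$ executes the jobs from shortest to longest and asks nothing. The \emph{regret} of a run is its cost minus $\OPT(y)$. Randomized algorithms are evaluated in expectation on a fixed instance.

For $p,x>0$, let $\rho_n(p,x)$ be the best competitive ratio of a deterministic algorithm on $\{p,p+x\}^n$, and $\rho_n(p)$ the best on $[p,\infty)^n$. The asymptotic ratios $\rho(p,x)$ and $\rho(p)$ are their upper limits as $n\to\infty$. All our lower bounds also hold for the lower limits and for randomized algorithms. We write $\tau=\log e=1.4426\ldots$

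\subsection*{Rank}

As in~\cite{DDNTV}, the \emph{rank} of an action is the number of jobs unfinished when it starts. The cost is the sum over all actions of duration times rank. An \emph{order} is a sequence $\sigma=(\sigma_n,\dots,\sigma_1)$, where $\sigma_s$ is the job executed with rank $s$. Let $S_s=\{\sigma_s,\dots,\sigma_1\}$ and $C_y(\sigma)=\sum_s s\,y_{\sigma_s}$. If $N_y(t)$ is the number of jobs longer than $t$, then
\begin{gather}
\OPT(y)=\sum_{i\le j}\min\{y_i,y_j\}=\frac12\int_0^\infty N_y(t)(N_y(t)+1)\,dt,\label{eq:opt}\\
C_y(\sigma)-\OPT(y)=\sum_{r>s}(y_{\sigma_r}-y_{\sigma_s})^+.\label{eq:inv}
\end{gather}

\subsection*{Two algorithmic models}

Algorithms are adaptive unless stated otherwise. We call an algorithm \emph{non-adaptive} if the number of its questions at each rank is chosen before the start, possibly at random. The questions themselves and the executed jobs may still depend on earlier observations. This is our counterpart of the fixed word of tests and executions in~\cite{DDNTV}.

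\section{The value of an instance}

Let $P$ be a distribution on orders, and let $H$ denote entropy. Define
\[
i_s=\log s-H(\sigma_s\mid\sigma_n,\dots,\sigma_{s+1}),
\qquad
F_y(P)=\E\,C_y(\sigma)+\sum_{s=1}^n s\,i_s .
\]
The number $i_s\in[0,\log s]$ measures how far the choice at rank $s$ is from a blind one. In $F_y$ this information is paid for at rank $s$.

A \emph{potential} is a function $\Phi$ on sets of jobs with $\Phi(\emptyset)=0$. Its \emph{defect} at a set $S$ of size $s\ge1$ is
\[
\delta(S)=-s\log Z(S),\qquad\text{where}\quad
Z(S)=\frac1s\sum_{j\in S}2^{(\Phi(S)-\Phi(S\setminus j))/s-y_j}.
\]
By~\eqref{eq:V}, the potential $V$ has defect zero.

\begin{lemma}\label{lem:pot}
We have $V(y)=\min_PF_y(P)$. Moreover every potential satisfies
\[
\min_\sigma\sum_s\delta(S_s)\;\le\;V(y)-\Phi(\{1,\dots,n\})\;\le\;\max_\sigma\sum_s\delta(S_s).
\]
\end{lemma}
\begin{proof}
Let $\mu_S$ be the distribution on $S$ proportional to the terms of $Z(S)$. For $j\in S$,
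\[
s\,y_j+s\log(s\mu_S(j))=\Phi(S)-\Phi(S\setminus j)+\delta(S).
\]
Let $\nu_s$ be the conditional distribution of $\sigma_s$ given the earlier jobs, so that $i_s=\E\log(s\nu_s(\sigma_s))$. Summing the identity along $\sigma$ gives
\[
F_y(P)=\Phi(\{1,\dots,n\})+\E\sum_s\delta(S_s)+\sum_s s\,\E\log\frac{\nu_s(\sigma_s)}{\mu_{S_s}(\sigma_s)}.
\]
The last expectations are averages of relative entropies. They are non-negative, and they vanish for the distribution $P$ given by $\nu_s=\mu_{S_s}$. The case $\Phi=V$ proves the first claim, and the general case then proves the second.
\end{proof}

Hence adding $p$ to all lengths adds $pn(n+1)/2$ to $V$, as it does to $\OPT$. Concentrating $P$ on an optimal order shows that $V(y)\le\OPT(y)+n^2\log n$.

The lower bound has to allow for the information that executions reveal for free. For instance, if the algorithm knows that exactly one of two jobs is long, then executing one reveals the other.

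\begin{lemma}\label{lem:lower}
If the jobs of $y$ are labeled uniformly at random, every randomized algorithm has expected cost at least $V(y)$, even if it knows the multiset of lengths.
\end{lemma}
\begin{proof}
We may fix the random choices of the algorithm and assume that it terminates on every labeling. A uniform bijection $\pi$ maps labels to jobs, and the algorithm refers to labels only. Let $\sigma$ be the resulting order of the \emph{jobs}, and $P$ its distribution.

Fix $s$. Let $T=(\sigma_n,\dots,\sigma_s)$, and let $A_s$ be the string of answers received before the execution of rank $s$. The pair $(A_s,T)$ contains everything the algorithm has observed until then. It thus determines the first $n-s+1$ executed labels, together with their images under $\pi$. Each value of the pair therefore has probability at most $(s-1)!/n!$, and
\[
H(A_s,T)\ge\sum_{r=s}^n\log r.
\]

Next, for a fixed value of $T$, the possible strings $A_s$ form a prefix-free set. Indeed, consider two runs with the same $T$ whose strings are $a$ and an extension of $a$. By induction on the actions, the second run copies the first up to the execution of rank $s$, so its string is $a$ as well. Kraft's inequality now gives
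\[
\E|A_s|\ge H(A_s\mid T)=H(A_s,T)-H(T)\ge\sum_{r=s}^n i_r .
\]
The cost of a run is $C_y(\sigma)+\sum_s|A_s|$. Its expectation is at least $F_y(P)\ge V(y)$.
\end{proof}

\begin{lemma}\label{lem:rand}
There is a randomized algorithm whose expected cost on every instance $y$ is at most $V(y)+O(n^{3/2}\log n)$. It ignores the lengths revealed by executions.
\end{lemma}
\begin{proof}
For each $y$ fix a minimizer $P_y$ of $F_y$. The algorithm produces an order with distribution $P_y$, in blocks of $B=\lceil\sqrt n\rceil$ jobs. The last block may be shorter.

At the start of a block, let $\mathcal X$ be the set of sequences of distinct remaining jobs that could fill it, and let $D=|\mathcal X|\le n!$. Let $Q$ be the distribution of the block under $P_y$, given the sequence executed so far. Enumerate $\mathcal X$ as $\xi_1,\dots,\xi_D$, with probabilities $q_1\ge\dots\ge q_D$, and set $q_{D+1}=0$. The algorithm draws a uniform number in $[0,1]$. Together with $y$, this number determines an integer $M$ with
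\[
\Pr[M=m]=m(q_m-q_{m+1}).
\]
The algorithm also draws independent uniform elements $X_1,X_2,\dots$ of $\mathcal X$. Let $K$ be the first index with $X_K\in\{\xi_1,\dots,\xi_M\}$, and write $X_K=\xi_I$. Given $M$, the index $I$ is uniform in $\{1,\dots,M\}$. Hence $\Pr[I=i]=q_i$.

The algorithm does not know $Q$ or $M$. But $K$ is a function of $y$ and of data which it does know. It can therefore ask for the successive bits of a prefix-free code of $K$, and then execute $X_K$. We use the code of Elias~\cite{Eli}, of length at most $\log K+2\log(1+\log K)+1$.

As $\E[K\mid M]=D/M$, we have $\E\log K\le\log D-\E\log M$. Comparing $(q_i)$ with the distribution proportional to $1/i$, as in~\cite{Wyn}, gives
\[
\E\log M\ge\E\log I\ge H(Q)-\log(1+\ln D).
\]
By Jensen's inequality the expected code length is at most $\log D-H(Q)+O(\log n)$. Averaged over the earlier blocks, this equals $\sum i_s+O(\log n)$, where $s$ ranges over the ranks of the block. The questions have rank at most $\min\{n,s+B\}$ for each such $s$. So the expected cost is at most
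\[
F_y(P_y)+B\sum_s i_s+\lceil n/B\rceil\, O(n\log n)=V(y)+O(n^{3/2}\log n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:value}
There is a deterministic algorithm whose cost on every $y\in\mathbb R^n_{\ge0}$ is at most $V(y)+O(n^{3/2}\log n)$, with an absolute implied constant. No randomized algorithm has expected cost below $V(y)$ on a uniformly random labeling of $y$.
\end{theorem}
\begin{proof}
Only the first claim remains. We may assume that $n$ is large, as for bounded $n$ the algorithm can ask for an optimal order.

We first reduce to finitely many instances. Sort the jobs of $y$, and define $\hat y$ by giving the first job length $0$ and replacing each gap $g$ between consecutive lengths by $\min\{\lceil n^3g\rceil/n^3,\,n^3\}$. There are $2^{O(n\log n)}$ possible vectors $\hat y$. Write $J_y(\sigma)$ for the quantity~\eqref{eq:inv}. No difference of two lengths grows by more than $n^{-2}$, so $J_{\hat y}\le J_y+1$. By Lemma~\ref{lem:pot},
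\begin{equation}\label{eq:round}
V(\hat y)-\OPT(\hat y)\le V(y)-\OPT(y)+1.
\end{equation}
Conversely, if $J_{\hat y}(\sigma)<n^3$, then $\sigma$ inverts no pair separated by a truncated gap, and so $J_y(\sigma)\le J_{\hat y}(\sigma)$.

Let $R(\hat y)$ be the expected regret on $\hat y$ of the algorithm of Lemma~\ref{lem:rand}. It is $O(n^2\log n)$, so $R(\hat y)+1<n^3$. A \emph{seed} is an outcome of all the random draws of that algorithm. Call it \emph{good} for $\hat y$ if it leads to regret at most $R(\hat y)+1$. Regret is non-negative, so by Markov's inequality a seed is good with probability at least $n^{-3}$. Among $n^5$ independent seeds, the probability that none is good for $\hat y$ is at most $e^{-n^2}$. By the union bound, some fixed list of $n^5$ seeds contains a good one for every $\hat y$.

The deterministic algorithm asks $\lceil5\log n\rceil$ questions to learn the position of the first seed in the list that is good for $\hat y$. It then imitates the run on $\hat y$ with this seed. This is possible because a question about $\hat y$ is a question about $y$. The resulting order has $J_{\hat y}(\sigma)<n^3$. Hence the regret on $y$ is at most $n\lceil5\log n\rceil+R(\hat y)+1$, and Lemma~\ref{lem:rand} and~\eqref{eq:round} finish the proof.
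\end{proof}

In particular, on each of the classes $\{p,p+x\}^n$ and $[p,\infty)^n$, the best deterministic ratio and the best randomized ratio both lie between
\begin{equation}\label{eq:ratio}
\sup_y\frac{V(y)}{\OPT(y)}\qquad\text{and}\qquad
\sup_y\frac{V(y)}{\OPT(y)}+O\Big(\frac{\log n}{p\sqrt n}\Big).
\end{equation}

We end this section with an estimate of $V$ which is accurate when few jobs exceed the minimum length. For $t\ge0$ let $w(t)\in[0,1)$ be the solution of
\begin{equation}\label{eq:w}
e^{w}2^{-t}=1-w,\qquad\text{that is,}\qquad t=\tau\big(w-\ln(1-w)\big).
\end{equation}
The function $w$ increases from $0$ to $1$. Its derivative $w'=(1-w)/(\tau(2-w))$ decreases from $1/(2\tau)$ to $0$, and
\begin{equation}\label{eq:kappa}
\kappa:=\int_0^\infty w'(t)^2\,dt=\frac1\tau\int_0^1\frac{1-w}{2-w}\,dw=\frac{1-\ln2}{\tau}=\frac{\tau-1}{\tau^2}.
\end{equation}
The next lemma says that a rare job which exceeds the others by $t$ costs about $\tau w(t)n$. This is less than $\tau n$ however rare the job is, as the example of eight jobs suggests.

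\begin{lemma}\label{lem:sparse}
Let $z\in\mathbb R^n_{\ge0}$ and $W=\sum_jw(z_j)$. Then $W^2\le2\kappa\,\OPT(z)$, and
\begin{equation}\label{eq:sparse}
0\le V(z)-\tau(n+1)W\le4\,\OPT(z)+W^2\log(64n/W),
\end{equation}
where the last term is $0$ if $W=0$. If $y_j=p+z_j$ with $0<p\le1$, then
\begin{equation}\label{eq:sparseratio}
0\le\frac{V(y)-\tau(n+1)W}{\OPT(y)}\le16+\log\frac1p .
\end{equation}
\end{lemma}
\begin{proof}
We have $W=\int w'(t)N_z(t)\,dt$. The first claim follows from the Cauchy--Schwarz inequality and~\eqref{eq:opt}.

For~\eqref{eq:sparse} we apply Lemma~\ref{lem:pot} to the instance $z$ and the potential $\Phi(S)=\tau(s+1)\sum_{j\in S}w(z_j)$. Let $\bar w$ be the mean of $w(z_j)$ over $S$. Then $(\Phi(S)-\Phi(S\setminus j))/s=\tau(\bar w+w(z_j))$, and~\eqref{eq:w} gives
\[
Z(S)=e^{\bar w}(1-\bar w),\qquad\delta(S)=\tau s\big(-\ln(1-\bar w)-\bar w\big)\ge0 .
\]
This proves the lower bound. For the upper bound we assume $W>0$ and distinguish two ranges of $s$.

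If $s\ge2W$, then $\bar w\le W/s\le1/2$, so $\delta(S)\le\tau s\bar w^2\le\tau W^2/s$. These ranks contribute at most $W^2(\tau+\log(n/W))$.

If $s<2W$, number the jobs so that $z_1\ge\dots\ge z_n$, and let $h=\lceil s/2\rceil$. At least half of the jobs of $S$ have $z_j\le z_h$. As $1-w(z_j)\ge2^{-z_j}$, we get $1-\bar w\ge2^{-z_h-1}$ and $\delta(S)\le s(1+z_h)$. These ranks contribute at most
\[
4W^2+\sum_h(4h-1)z_h\le4W^2+4\,\OPT(z).
\]
Since $4+\tau<6$, this proves~\eqref{eq:sparse}.

Finally let $\omega=\max\{W/n,\sqrt p\}\le1$. As $\kappa<1$, we have $2\,\OPT(y)\ge pn^2+W^2\ge\omega^2n^2$. The function $t^2\log(64/t)$ increases on $(0,1]$, so
\[
W^2\log(64n/W)\le\omega^2n^2\log(64/\sqrt p)\le(12+\log(1/p))\,\OPT(y).
\]
Together with $pn(n+1)/2+4\,\OPT(z)\le4\,\OPT(y)$, this gives~\eqref{eq:sparseratio}.
\end{proof}

\section{Short and long jobs}

With two lengths, $V(S)$ depends only on the numbers of short and long jobs in $S$. The supremum in~\eqref{eq:ratio} can thus be computed with $O(n^2)$ evaluations of elementary functions. We now determine its limit.

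\begin{theorem}\label{thm:two}
For every $x>0$ there is a unique continuously differentiable function $v$ on $[0,1]$ with
\begin{equation}\label{eq:ode}
(1-\ell)\,2^{2v(\ell)-\ell v'(\ell)}+\ell\,2^{2v(\ell)+(1-\ell)v'(\ell)-x}=1 .
\end{equation}
For every $p>0$, the ratios $\rho_n(p,x)$ converge to
\[
\rho(p,x)=\max_{0\le\ell\le1}\frac{p+2v(\ell)}{p+x\ell^2}.
\]
This is strictly less than $(1+\sqrt{1+x/p})/2$, the asymptotic ratio of a uniformly random order. If $p\le\min\{1,x\}$, then
\begin{equation}\label{eq:twosmall}
0\le\rho(p,x)-\frac{\tau w(x)}{\sqrt{px}}\le16+\log\frac1p .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Existence.} For $0\le u<x\ln2$ and $0\le\ell\le1$ let
\[
g(u)=1-e^u2^{-x}\in(0,1),\qquad G(\ell,u)=u\big(1/g(u)-\ell\big)-1 .
\]
The function $G$ increases strictly in $u$ from $-1$ to $\infty$, and for $u>0$ it decreases strictly in $\ell$. Let $u_0<u_1$ be the zeros of $G(0,\cdot)$ and $G(1,\cdot)$, and let $I=[u_0,u_1]$. Put $\ell=1/(1+e^{-t})$ and consider the equation $du/dt=G(\ell,u)$.

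We have $G(\ell,u_0)<0<G(\ell,u_1)$ for $0<\ell<1$. So a solution which starts in $I$ stays in $I$ as $t$ decreases. The images of $I$ under the backward flow from time $T$ to time $0$ are therefore nested non-empty compact sets. A point common to all of them gives a solution which stays in $I$ for all real $t$.

Let $0<\varepsilon<u_1-u_0$. For large $t$, $G$ is negative and bounded away from zero on $[u_0,u_1-\varepsilon]$. A solution lying there at such a time would leave $I$, so $u\to u_1$ as $t\to\infty$. For very negative $t$, $G$ is positive and bounded away from zero on $[u_0+\varepsilon,u_1]$. Going backwards, $u$ enters $[u_0,u_0+\varepsilon]$ and stays there, so $u\to u_0$ as $t\to-\infty$.

Thus $u$ is a continuous function of $\ell\in[0,1]$, with $\ell(1-\ell)u'=G(\ell,u)$ in the interior. Define $f$ by $2f=\ell u-\ln(1-\ell g)$, where $g=g(u)$. Using $dg/du=g-1$, we obtain on $(0,1)$
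\[
2f'=u+\frac{g+\ell(1-\ell)g\,u'}{1-\ell g}=2u .
\]
So $f$ is continuously differentiable on $[0,1]$, and $e^{2f-\ell f'}(1-\ell g)=1$. This is~\eqref{eq:ode} for $v=\tau f$.

\emph{The limit.} Let $v$ be any continuously differentiable solution, and consider the lengths $0$ and $x$. For a set with $c$ short and $d$ long jobs put $s=c+d$, $\ell=d/s$ and $\Phi=s^2v(\ell)$. Then
\[
\partial\Phi/\partial c=s(2v-\ell v'),\qquad\partial\Phi/\partial d=s(2v+(1-\ell)v').
\]
Removing a job changes $\ell$ by $O(1/s)$, and $v,v'$ are uniformly continuous. By the mean value theorem and~\eqref{eq:ode}, $Z(S)=1+o(1)$ as $s\to\infty$, uniformly in $\ell$. The defect is thus $o(s)$. By Lemma~\ref{lem:pot}, an instance with $L$ long jobs has value $n^2v(L/n)+o(n^2)$, uniformly in $L$. This shows that $v$ is unique. After adding $p$ to the lengths, the optimum is $(pn(n+1)+xL(L+1))/2$, and the formula for $\rho(p,x)$ follows from~\eqref{eq:ratio}.

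\emph{The estimates.} The uniform distribution in Lemma~\ref{lem:pot} gives $v(\ell)\le x\ell/2$. Equality at an interior point would force $v'=x/2$ there. Then~\eqref{eq:ode} would read $(1-\ell)2^{\ell x/2}+\ell2^{-(1-\ell)x/2}=1$, which contradicts the strict convexity of the exponential. At $\ell\in\{0,1\}$ the ratio is $1$. Hence
\[
\rho(p,x)<\max_{\ell}\frac{p+x\ell}{p+x\ell^2}=\frac{1+\sqrt{1+x/p}}2 .
\]
Finally~\eqref{eq:twosmall} follows from~\eqref{eq:sparseratio} with $W=Lw(x)$, because $2\ell/(p+x\ell^2)$ has maximum $1/\sqrt{px}$, attained at $\ell=\sqrt{p/x}\le1$.
\end{proof}

Numerically, the coefficient $\tau w(x)/\sqrt x$ is largest near $x=3.49$, where it is about $0.619$.

For tests of single jobs, the experiments with six jobs in~\cite{DDNTV} show a gain of adaptivity of about two percent. With general questions the corresponding gain is unbounded.

\begin{theorem}\label{thm:gain}
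Let $p\le1/4$ and $x=1/p$. Then $\rho(p,x)\le12$, while non-adaptive algorithms for the lengths $p$ and $p+x$ have asymptotic ratio at least $0.6/\sqrt p$.
\end{theorem}
\begin{proof}
With $L$ long jobs we have $W\le L$ and $\OPT(y)\ge(pn^2+L^2/p)/2\ge nL$. Also $W\log(64n/W)\le6n$. So~\eqref{eq:sparse} gives $V(y)/\OPT(y)\le10+\tau(1+1/n)$, which proves the first claim.

Now take a non-adaptive algorithm with ratio $r$, and let $0<x'\le x$. Run it on the lengths $p$ and $p+x'$, pretending that long jobs have length $p+x$. The expected cost of its questions does not depend on the instance. Its expected cost is therefore a convex combination of its expected costs on two original instances: the one with the same set of long jobs, with weight $x'/x$, and the one with no long job. The optimum is the same combination of the two optima. So the algorithm has ratio at most $r$ for $x'$ as well.

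Choose $x'=\tau(0.8+\ln5)\in(3,3.5)$, for which $w(x')=0.8$. By~\eqref{eq:twosmall}, asymptotically $r\ge0.8\,\tau/\sqrt{3.5\,p}>0.6/\sqrt p$.
\end{proof}

\section{Arbitrary processing times}

We now let the adversary use any lengths at least $p$. The leading constant for small $p$ rises to $\sqrt{\log e-1}=0.665\ldots$, so two lengths are not the worst case.

\begin{theorem}\label{thm:small}
For $0<p\le1$,
\[
\sqrt{\frac{\log e-1}{p}}\;\le\;\rho(p)\;\le\;\sqrt{\frac{\log e-1}{p}}+16+\log\frac1p .
\]
\end{theorem}
\begin{proof}
Write $y_j=p+z_j$. By Lemma~\ref{lem:sparse},
\[
\OPT(y)\ge\tfrac12\big(pn^2+W^2/\kappa\big)\ge nW\sqrt{p/\kappa}.
\]
Hence $\tau nW/\OPT(y)\le\tau\sqrt{\kappa/p}$, which equals $\sqrt{(\tau-1)/p}$ by~\eqref{eq:kappa}. The upper bound follows from~\eqref{eq:sparseratio} and~\eqref{eq:ratio}.

For the lower bound let $c=\sqrt{p/\kappa}$. The function $\lfloor ncw'(t)\rfloor$ is non-increasing and eventually zero. It is at most $n$, because $cw'(0)\le1/(2\sqrt{\tau-1})<1$. So it equals $N_z(t)$ for some $z$, except at finitely many points. Since $\int w'=1$, this instance has
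\[
W\ge nc\kappa-1=n\sqrt{p\kappa}-1,\qquad2\,\OPT(z)\le n^2c^2\kappa+nc=pn^2+nc .
\]
Thus $\OPT(y)\le pn^2+O(n)$, while $V(y)\ge\tau\sqrt{p\kappa}\,n^2-O(n)$ by~\eqref{eq:sparse}.
\end{proof}

For large $p$ the comparison with single-job tests is reversed, if these return exact lengths. Testing all jobs first then gives a ratio of at most $1+2/p$. One-bit answers lose a logarithmic factor in the second term.

\begin{theorem}\label{thm:large}
As $p\to\infty$, we have $\rho(p)=1+(\log p-\log\log p+O(1))/(2p)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $y_j=p+z_j$ with $z_1\ge\dots\ge z_n$, and let $0<\varepsilon\le1$. For $q\ge0$, bucket $q$ consists of the jobs $j$ with $(1+\varepsilon)^q\le j<(1+\varepsilon)^{q+1}$. Let $P$ execute the buckets from last to first, each in uniformly random order. A bucket $\{a,\dots,a+m-1\}$ then occupies exactly these ranks, and $m-1\le\varepsilon a$.

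If $N$ is the $h$-th element of this bucket, the expected total rank of the jobs $1,\dots,N$ exceeds $N(N+1)/2$ by $h(m-h)/2\le(m-1)^2/2\le\varepsilon^2N^2/2$. Taking $N=N_z(t)$ and integrating gives $\E\,C_z(\sigma)\le(1+\varepsilon^2)\OPT(z)$.

For a rank $s$ in this bucket, with $M_q=2\varepsilon(1+\varepsilon)^q\ge\varepsilon s$, we have
\[
i_s=\log\frac{s}{s-a+1}\le\log\frac1\varepsilon+\Big(\log\frac{M_q}{s-a+1}\Big)^+ .
\]
Over the bucket, the last terms sum to at most $\log(M_q^{\lfloor M_q\rfloor}/\lfloor M_q\rfloor!)\le\tau M_q$. Over the non-empty buckets, $\sum_qM_q\le4n$. Hence $\sum_ss\,i_s\le(\log(1/\varepsilon)+12)\,n(n+1)/2$, and Lemma~\ref{lem:pot} yields
\[
\frac{V(y)}{\OPT(y)}\le1+\max\Big\{\varepsilon^2,\frac{\log(1/\varepsilon)+12}{p}\Big\}.
\]
We choose $\varepsilon^2=(\log p)/(4p)$.

\emph{Lower bound.} Let $X=p/\log p$ and $y_j=p+jX/n$. As potential $\Phi(S)$ take the optimum of the jobs in $S$. By~\eqref{eq:opt}, $\Phi(S)-\Phi(S\setminus j)=\sum_{i\in S}\min\{y_i,y_j\}$. So the exponent of job $j$ in $Z(S)$ is $-\frac1s\sum_{i\in S}(y_j-y_i)^+$. If $r$ jobs of $S$ are shorter than $j$, this is at most $-Xr^2/(2n^2)$. For large $n$ we get
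\[
sZ(S)\le1+\int_0^\infty2^{-Xr^2/(2n^2)}\,dr\le\frac{2n}{\sqrt X},
\qquad\text{so}\qquad\delta(S)\ge s\log\frac{s\sqrt X}{2n}.
\]
As $\sum_ss\log(n/s)\le n^2$, Lemma~\ref{lem:pot} gives $V(y)-\OPT(y)\ge(\frac12\log X-3)\,n(n+1)/2$. Moreover $\OPT(y)\le(p+X)\,n(n+1)/2$. Hence $\rho(p)\ge1+(\log X-6)/(2(p+X))$ for large $p$, which has the required form.
\end{proof}

\section{Pooled tests}

The questions in Theorem~\ref{thm:value} involve all the jobs and can be complicated. A \emph{pooled test of size $k$} only names at most $k$ jobs and a threshold. It is \emph{positive} if one of these jobs is longer than the threshold. With two lengths and $k=1$ this is the test of~\cite{DDNTV}. We first bound what any oracle can achieve by looking at $k$ jobs per call.

\begin{lemma}\label{lem:local}
Suppose that a call names at most $k$ jobs, takes one time unit, and reveals nothing beyond their lengths. For $x\ge1$, every randomized algorithm has asymptotic ratio at least
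\[
\frac{p+1/k}{p+1/(k^2x)}
\]
on the lengths $p$ and $p+x$. On arbitrary lengths at least $p$, its asymptotic ratio is at least $1+1/(kp)$.
\end{lemma}
\begin{proof}
Make each job long independently with probability $1/(kx)$. The expected optimum is $(p+1/(k^2x))n^2/2+O(n)$. The cost of a run is $pn(n+1)/2$, plus the ranks of the calls, plus $x$ times the ranks of the long jobs.

Number the jobs in the order in which they are first named in a call or executed. The action which first touches job $i$ has rank at least $n-i+1$. If it is a call, we charge $(n-i+1)/k$ of its cost to job $i$. If it is an execution, then given the past the job is long with probability $1/(kx)$, and its excess length contributes at least $(n-i+1)/k$ in expectation. The expected cost is thus at least $(p+1/k)\,n(n+1)/2$. The last claim follows by letting $x\to\infty$.
\end{proof}

\begin{algorithm}
\caption{Scheduling with pooled tests of size $k$, for lengths at least $p$, where $p\le1$.}
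\label{alg:pool}
\begin{algorithmic}[0]
\State Let $b$ be the largest power of two with $b\le\min\{k,1/\sqrt p\}$
\State Partition the jobs into $\lceil n/b\rceil$ groups of size at most $b$
\For{$i=\log b,\dots,1,0$}
  \State Test each group with threshold $1$, and execute its jobs if the test is negative
  \State If $i>0$, split each positive group into at most two groups of size at most $2^{i-1}$
\EndFor
\For{$r=1,2,\dots$, while jobs remain}
  \State Test each remaining job alone with threshold $2^r$, and execute it if the test is negative
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pool}
Let $0<p\le1$ and $k\ge1$. On $n\ge1/\sqrt p$ jobs of length at least $p$, Algorithm~\ref{alg:pool} has ratio at most $22/\sqrt p+8/(kp)$. Hence the best asymptotic ratio with pooled tests of size $k$ is $\Theta(1/\sqrt p+1/(kp))$, with absolute constants, for deterministic and for randomized algorithms.
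\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:small} and Lemma~\ref{lem:local}. For the upper bound write $N=N_y$ and $L=N(1)$. By~\eqref{eq:opt}, each of $pn^2$, $L^2$ and $\int N^2$ is at most $2\,\OPT$.

The tests of the first round cost at most $n\lceil n/b\rceil\le2n^2/b\le4\,\OPT/(bp)$. Every round of the first loop has at most $L$ positive groups. So each later round $i$ makes at most $2L$ tests, of rank at most $2^{i+1}L$. These tests cost at most $4bL^2\le8b\,\OPT$ in total.

The first loop executes exactly the jobs of length at most $1$. These executions cost at most
\[
n\int_0^1N(t)\,dt\le\frac{\sqrt p\,n^2}{2}+\frac1{2\sqrt p}\int_0^1N(t)^2\,dt\le\frac{2\,\OPT}{\sqrt p}.
\]

The tests of the second loop cost at most $\sum_{r\ge1}N(2^{r-1})^2\le\int N^2\le2\,\OPT$. Its executions follow an optimal order for the lengths rounded up to powers of two, so they cost at most $2\,\OPT$.

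The ratio is thus at most $4/(bp)+8b+2/\sqrt p+4$. The claim follows from $b\le1/\sqrt p$ and $1/b\le2/k+2\sqrt p$.
\end{proof}

\section{Conclusion}

The recursion~\eqref{eq:V} describes, instance by instance and up to $O(n^{3/2}\log n)$, what one bit per time unit is worth to a scheduler. Some questions remain. For arbitrary lengths we have explicit expressions for $\rho(p)$ only when $p$ is small or large, and in between only the characterization~\eqref{eq:ratio}. We do not know whether the error term of Theorem~\ref{thm:value} can be made nearly linear. Finally, pooled tests reach the optimal order $1/\sqrt p$, but we have not determined their best constant. It would be interesting to find a natural family of questions which reaches $\sqrt{\log e-1}$.

\end{document}
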